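\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\mathbb M}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\diag}{diag}
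\DeclareMathOperator{\Span}{span}

\title{\bfseries Optimal Rates for Deterministic Two-Operator Splitting with Unknown Monotonicity Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting framework of Alcantara, Dao and Takeda converges strongly when the monotonicity moduli, which may be indefinite linear operators, have a strongly monotone sum. We determine how fast such convergence can be made. We consider two operators on an infinite-dimensional Hilbert space, and all deterministic methods that evaluate preconditioned resolvents and know a convex lower bound on the moduli, but not the moduli themselves. For operators with a common zero, we find the optimal linear convergence factor exactly: it is determined by the zero of an explicit Poisson integral. If the moduli satisfy $U_1+U_2\succeq2\sigma\Id$ and $\norm{U_1-U_2}\le2\kappa\sigma$ with $\kappa>1$, the factor is $\ee^{-\theta}$, where the arithmetic--geometric mean of $1$ and $\coth\theta$ equals $\kappa$. Thus $1/\theta\sim\frac2\pi\kappa\ln\kappa$ as $\kappa\to\infty$. The corresponding cost is at least of order $\kappa^2$ for the explicit scalar schemes of the framework, with parameters admissible for the whole class, and at most of order $\kappa$ when the moduli are known. For this class and $\kappa\ge2$, we also find the complexity up to absolute constants without assuming a common zero. If only lower bounds on $U_1$, $U_2$ and $U_1+U_2$ are known, the first two being negative, no method has a uniform rate of any kind.
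\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 65K10, 90C60.

\section{Introduction}\label{sec:intro}

Let $\cH$ be a real Hilbert space. This paper concerns the inclusion
\begin{equation}\label{eq:P}
\text{find }x\in\cH\text{ such that }0\in A_1x+A_2x,
\end{equation}
where each $A_i:\cH\rightrightarrows\cH$ is maximally $U_i$-monotone. That is, the \emph{modulus} $U_i$ is a bounded self-adjoint operator and $A_i-U_i$ is maximally monotone. The moduli may be indefinite, but $U_1+U_2\succeq2\sigma\Id$ for some $\sigma>0$. We assume that a solution $x^*$ exists; it is then unique.

Alcantara, Dao and Takeda \cite{ADT26} recently developed a splitting framework for semimonotone inclusions with affine constraints, which contains \eqref{eq:P}. Their Theorem~3.5(iii) gives strong convergence of the shadow sequence, with no rate for its distance to $x^*$. Their iteration can be run without access to $U_1$ and $U_2$, since the moduli enter only through bounds on the stepsize and the relaxation parameters. We ask how fast a method with this property can converge.

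\subsection{Problem classes motivating the analysis}

Let $\ell>\sigma>0$ and $\kappa\coloneqq\ell/\sigma$. Three classes of moduli serve as examples.

\subsubsection{Moduli with bounded imbalance}
The first class is
\begin{equation}\label{eq:M1}
U_1+U_2\succeq2\sigma\Id,\qquad\norm{U_1-U_2}\le2\ell.\tag{M1}
\end{equation}
It contains the scalar moduli $\sigma\pm\ell$, for which the Douglas--Rachford method was studied in \cite{DP19}; see \cite{AT25} for more operators. Known scalar moduli can be balanced by moving a multiple of the identity from one operator to the other. In \eqref{eq:M1}, each operator may compensate for the other on a different subspace, and these subspaces are not given.

\subsubsection{Moduli with prescribed stepsize bounds}
The stepsize $\gamma$ in \cite{ADT26} must lie in a set $\Lambda$, which makes the resolvents well defined, and in a set $\Gamma$, which gives cocoercivity. The conditions
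\begin{equation}\label{eq:M2}
U_i\succeq(\sigma-\ell)\Id,\qquad
\inner{U_1x}{x}+\inner{U_2y}{y}+\xi\norm{x-y}^2\ge\sigma(\norm x^2+\norm y^2)\quad\forall x,y\tag{M2}
\end{equation}
control these sets separately. For the Douglas--Rachford realization, they give $(0,1/\ell)\subseteq\Lambda$ and $(0,1/\xi)\subseteq\Gamma$.

\subsubsection{Moduli with lower bounds only}
Without the parameter $\xi$, we are left with
\begin{equation}\label{eq:M3}
U_i\succeq(\sigma-\ell)\Id,\qquad U_1+U_2\succeq2\sigma\Id.\tag{M3}
\end{equation}
Each single problem of this kind is solved by the framework of \cite{ADT26} with a small enough stepsize.

\subsection{Contributions}

We describe a class of moduli by a convex function $f$ on $[-1,1]$, called a \emph{profile}. Every pair with a strongly monotone sum has one. Our lower bounds concern deterministic methods in sufficiently high dimension that know $f$ and access the operators through resolvents. The preconditioners may be non-scalar and adaptively chosen, provided that $f$ guarantees that the resolvents are well defined.

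\begin{enumerate}
\item For every profile that allows nonmonotone operators, we find the exact optimal linear rate on problems with a common zero (Theorem~\ref{thm:main}). The lower bound holds already for affine operators. It is matched by a new method, Algorithm~\ref{algo}, which uses ordinary resolvents with a single stepsize and stores its past iterates. Hence preconditioning cannot improve the rate.

\item For \eqref{eq:M1}, the rate is given by the arithmetic--geometric mean. For $\kappa\ge2$ and $\varepsilon\le R/2$, the number of resolvent evaluations needed to locate $x^*$ within distance $\varepsilon$ is
\[
\Theta\Bigl(\kappa\ln\kappa\,\ln\frac R\varepsilon+\frac\Delta{\sigma\varepsilon}\Bigr),
\]
where $R$ and $\Delta$ bound the norms of the solution and of a dual solution. For \eqref{eq:M2} with $\xi\ge4\ell$, the factor $\kappa\ln\kappa$ is replaced by $\sqrt{\ell\xi}/\sigma$. For \eqref{eq:M3}, no number of evaluations guarantees any progress.

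\item We compare these rates with those of the scalar schemes of \cite{ADT26} and with a method that knows the moduli; see Table~\ref{tab}. In particular, the factor $\ln\kappa$ is caused by not knowing $U_1$ and $U_2$.

\item The upper bound in (ii) extends to the affine-constrained problem of \cite{ADT26} with no forward term, when the operator has a monotonicity modulus of norm at most $\ell$ that is $\sigma$-strongly monotone on the constraint subspace. This covers any number of operators.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{\small Resolvent evaluations per unit of $\ln(R/\varepsilon)$ as $\varepsilon\downarrow0$, for two operators with a common zero, $\kappa\ge4$ and $\xi\ge4\ell$. The second column refers to parameters that are admissible in \cite{ADT26} for the whole class.}\label{tab}
\smallskip
\begin{tabular}{@{}cccc@{}}
\toprule
Class & Explicit scalar schemes of \cite{ADT26} & Optimal, moduli unknown & Moduli known\\
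\midrule
\eqref{eq:M1} & $\Omega(\kappa^2)$ & $\sim\frac2\pi\kappa\ln\kappa$ as $\kappa\to\infty$ & $O(\kappa)$\\[2pt]
\eqref{eq:M2} & $\Omega(\xi/\sigma)$ & $\Theta(\sqrt{\ell\xi}/\sigma)$ & $O(\kappa)$\\[2pt]
\eqref{eq:M3} & no admissible stepsize & no uniform rate & $O(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} introduces profiles and the oracle model. The algorithm and the main theorem are stated in Section~\ref{sec:algo}. Section~\ref{sec:classes} treats the three classes and the affine-constrained problem, and relates the results to earlier work. The main theorem is proved in Section~\ref{sec:proof}. The appendix contains the proofs of two comparison results.

\section{Preliminaries}\label{sec:prelim}

We follow \cite{BC17} for monotone operator theory and write $J_A=(\Id+A)^{-1}$. For an integer $k$, let $\iota(k)=1$ if $k$ is odd and $\iota(k)=2$ if $k$ is even. The mean of a $2\pi$-periodic function $h$ is $\Av[h]\coloneqq\frac1{2\pi}\int_{-\pi}^\pi h(t)\,dt$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

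\subsection{Profiles}

\begin{definition}
A \emph{profile} is a continuous even convex function $f:[-1,1]\to\R$ with $\sigma\coloneqq f(1)>0$. A pair $(U_1,U_2)$ of bounded self-adjoint operators \emph{has profile $f$} if
\begin{equation}\label{eq:profile}
\inner{U_1x}{x}+\inner{U_2y}{y}\ge f(2\inner xy)\qquad\text{whenever }\norm x^2+\norm y^2=1.
\end{equation}
\end{definition}

A profile is nondecreasing on $[0,1]$, so $f(0)\le f\le\sigma$. The choices $y=x$, $y=0$ and $x=0$ give $U_1+U_2\succeq2\sigma\Id$ and $U_i\succeq f(0)\Id$.

On $(-1,1)$, let $f'$ denote the average of the two one-sided derivatives. It is odd and nondecreasing. Put
\[
\tau(c)\coloneqq f(c)+(1-c)f'(c).
\]
This is the value at $1$ of a tangent line of $f$, so $\tau\le\sigma$.

\begin{lemma}\label{lem:linear}
The pair $(U_1,U_2)$ has profile $f$ if and only if
\begin{equation}\label{eq:linear}
\inner{U_1x}{x}+\inner{U_2y}{y}\ge\tfrac12\tau(c)\norm{x+y}^2+\tfrac12\tau(-c)\norm{x-y}^2
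\end{equation}
for all $x,y$ and all $c\in(-1,1)$. The pair $(\sigma\Id,\sigma\Id)$ has profile $f$. Having profile $f$ is preserved by orthogonal sums and by compressions $U_i\mapsto Z^*U_iZ$, where $Z$ is a linear isometry.
\end{lemma}
\begin{proof}
If $\norm x^2+\norm y^2=1$, the right-hand side of \eqref{eq:linear} equals $f(c)+f'(c)(2\inner xy-c)$. Its supremum over $c$ is $f(2\inner xy)$, by convexity and continuity. This proves the equivalence. The remaining claims follow from $f\le\sigma$ and from the form of \eqref{eq:linear}.
\end{proof}

\subsection{The rate function}

For $\theta>0$, set $\rho\coloneqq\ee^{-\theta}$ and
\begin{equation}\label{eq:poisson}
c_t\coloneqq\frac{\cos t}{\cosh\theta},\qquad
P(t)\coloneqq\frac{\tanh\theta}{1-c_t}=\sum_{j\in\mathbb Z}\rho^{|j|}\ee^{\ii jt},\qquad
P_0(t)\coloneqq\frac{\tanh\theta}{1-c_t^2}.
\end{equation}
Thus $P$ is the Poisson kernel and $P=P_0+c_tP_0$. Since $c_{t+\pi}=-c_t$, the function $P_0$ is the part of the series with even $j$, and $c_tP_0$ is the part with odd $j$. In particular, $\Av[P]=\Av[P_0]=1$. The \emph{rate function} of $f$ is
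\begin{equation}\label{eq:phi}
\phi_f(\theta)\coloneqq\frac1{2\pi}\int_{-\pi}^\pi f\Bigl(\frac{\cos t}{\cosh\theta}\Bigr)\frac{\sinh\theta}{\cosh\theta-\cos t}\,dt=\Av[f(c_t)P]=\Av[f(c_t)P_0].
\end{equation}

\begin{lemma}\label{lem:phi}
We have
\begin{equation}\label{eq:phi2}
\phi_f(\theta)=\frac2\pi\int_0^{\pi/2}f\Bigl(\frac{\sin u}{\sqrt{\sin^2u+\sinh^2\theta}}\Bigr)du.
\end{equation}
The function $\phi_f$ is continuous and nonincreasing, with limits $\sigma$ at $0$ and $f(0)$ at $+\infty$. If $f(0)<0$, it has exactly one zero.
\end{lemma}
\begin{proof}
By symmetry, $\phi_f(\theta)=\frac2\pi\int_0^{\pi/2}f(c_t)P_0(t)\,dt$. The substitution $\tan t=\tanh\theta\cot u$ gives $P_0(t)\,dt=-du$ and $c_t^2/(1-c_t^2)=\sin^2u/\sinh^2\theta$. This proves \eqref{eq:phi2}, from which continuity, monotonicity and the limits follow.

Suppose that $\phi_f(\theta)=\phi_f(\theta')$ with $\theta<\theta'$, and let $\psi(s)\coloneqq f(s/\sqrt{1+s^2})$. Then $\psi(s)=\psi(s\sinh\theta/\sinh\theta')$ on $[0,1/\sinh\theta]$. Iterating this identity shows that $\psi=f(0)$ on this interval, so $\phi_f(\theta)=f(0)$. Hence the zero is unique when $f(0)<0$.
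\end{proof}

When $f(0)<0$, we define $0<\theta_f'<\theta_f$ by
\[
\phi_f(\theta_f)=0,\qquad\phi_f(\theta_f')=\sigma/2.
\]
The second number is the zero associated with the profile $f-\sigma/2$.

\subsection{The oracle model}

Let $\cC(f,R,\Delta)$ be the set of pairs $(A_1,A_2)$ such that $A_i$ is maximally $U_i$-monotone for some pair $(U_1,U_2)$ with profile $f$, and such that some $x^*,a^*\in\cH$ satisfy
\[
-a^*\in A_1x^*,\qquad a^*\in A_2x^*,\qquad\norm{x^*}\le R,\qquad\norm{a^*}\le\Delta.
\]
The case $\Delta=0$ is that of a common zero.

A \emph{query} is a triple $(i,D,z)$, where $i\in\{1,2\}$, $z\in\cH$, and $D$ is a bounded linear operator with $D+f(0)\Id$ strongly monotone. Its answer is the point $x$ with
\[
z\in Dx+A_ix.
\]
This point exists and is unique, because $D+A_i=(D+U_i)+(A_i-U_i)$ is maximally monotone and strongly monotone.

An \emph{$N$-query method} makes at most $N$ queries and returns a point $\hat x$. Each query, and $\hat x$, is an arbitrary function of the earlier answers. The method may depend on $f,R,\Delta,N$. This model contains the explicit scheme \cite[Algorithm~3]{ADT26} for \eqref{eq:P}, including operator coefficients, whenever the coefficients are chosen from these data and $\gamma^{-1}D_i+f(0)\Id$ is strongly monotone.

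For infinite-dimensional $\cH$, let $\mathcal E_N(f,R,\Delta)$ be the infimum, over all $N$-query methods, of the supremum of $\norm{\hat x-x^*}$ on $\cC(f,R,\Delta)$. The \emph{complexity} $\mathcal N(\varepsilon)$ of a class is the least $N$ for which some $N$-query method guarantees $\norm{\hat x-x^*}\le\varepsilon$ on it.

\section{Proposed algorithm}\label{sec:algo}

\subsection{Alternating resolvents with memory}

Fix $\theta>0$ with $\phi_f(\theta)>0$, and define
\begin{equation}\label{eq:kernel}
h(t)\coloneqq\frac{\phi_f(\theta)}{1+c_t}-\tau(c_t),\qquad g_0\coloneqq\Av[h],\qquad g_j\coloneqq2\,\Av[h\cos jt]\quad(j\ge1).
\end{equation}
The function $h$ is even and bounded. Its term $-\tau(c_t)$ compensates for the nonmonotonicity that acts on the errors at frequency $t$. The other term is the margin that yields convergence. Lemma~\ref{lem:kernel} shows that $g_0>\max\{0,-f(0)\}$, so each step of Algorithm~\ref{algo} is one query.

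\begin{algorithm}[ht]
\caption{Alternating resolvents with memory}\label{algo}
Let $x^0\in\cH$ and $N\ge1$. Let $(g_j)$ be given by \eqref{eq:kernel}, and put $w_k\coloneqq\sinh k\theta$.
\begin{enumerate}[1.]
\item For $k=1,\dots,N$, compute
\[
x^k=J_{g_0^{-1}A_{\iota(k)}}\Bigl(x^0-\sum_{j=1}^{k-1}\frac{g_{k-j}w_j}{g_0w_k}(x^j-x^0)\Bigr).
\]
\item Return $\hat x=\sum_{k=1}^Nw_k^2x^k\big/\sum_{k=1}^Nw_k^2$.
\end{enumerate}
\end{algorithm}

\subsection{Main theorem}

\begin{theorem}[Optimal rate]\label{thm:main}
Let $f$ be a profile, $\sigma=f(1)$, $R>0$, $\Delta\ge0$ and $N\ge1$.
\begin{enumerate}
\item \textup{(Upper bound).} If $\phi_f(\theta)>0$ and $N\theta\ge2$, then on every pair in $\cC(f,R,\Delta)$ and from every $x^0$, Algorithm~\ref{algo} satisfies
\[
\norm{\hat x-x^*}\le\frac{16\sigma\,\ee^{-N\theta}\norm{x^0-x^*}+3\theta\Delta}{\phi_f(\theta)}.
\]
\item \textup{(Lower bound).} If $f(0)<0$ and $\dim\cH\ge2N+2$, then for every $N$-query method, the supremum of $\norm{\hat x-x^*}$ over the affine pairs in $\cC(f,R,\Delta)$ is at least
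\[
\max\Bigl\{R\,\ee^{-N\theta_f},\ \min\Bigl\{\frac R{\sqrt2},\frac\Delta{5\sigma N}\Bigr\}\Bigr\}.
\]
\item \textup{(Exact rate).} If $f(0)<0$ and $\dim\cH=\infty$, then
\[
\lim_{N\to\infty}\mathcal E_N(f,R,0)^{1/N}=\ee^{-\theta_f}.
\]
\item \textup{(Complexity).} If $f(0)<0$, $\dim\cH=\infty$ and $0<\varepsilon\le R/2$, then the complexity of $\cC(f,R,\Delta)$ satisfies
\[
\max\Bigl\{\frac{\ln(R/\varepsilon)}{\theta_f},\frac\Delta{5\sigma\varepsilon}\Bigr\}\le\mathcal N(\varepsilon)\le\Bigl(1+\frac5{\theta_f'}\Bigr)\Bigl\lceil\log_2\frac R\varepsilon\Bigr\rceil+\frac{240\Delta}{\sigma\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. By (ii), no uniform linear rate is possible when $\Delta>0$, which is why (iii) concerns $\Delta=0$.

\section{Particular classes of moduli}\label{sec:classes}

\subsection{Two operators}

Here $\dim\cH=\infty$, $\ell>\sigma>0$ and $0<\varepsilon\le R/2$. Each class of moduli is combined with the bounds $\norm{x^*}\le R$ and $\norm{a^*}\le\Delta$. A query is allowed when $D+(\sigma-\ell)\Id$ is strongly monotone.

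We use two classical facts about the arithmetic--geometric mean \cite[Chapter~1]{BB87}:
\begin{equation}\label{eq:agm}
\Av\bigl[(1-(1-q^2)\cos^2t)^{-1/2}\bigr]=\frac1{\AGM(1,q)}\quad(q>0),\qquad\AGM(1,s)\sim\frac{\pi s}{2\ln s}\quad(s\to\infty).
\end{equation}

\begin{corollary}\label{cor:M1}
For the class \eqref{eq:M1} with $\Delta=0$, the optimal convergence factor per query is $\ee^{-\theta}$, where
\[
\AGM(1,\coth\theta)=\kappa.
\]
In particular, $1/\theta\sim\frac2\pi\kappa\ln\kappa$ as $\kappa\to\infty$. For $\kappa\ge2$ and every $\Delta\ge0$,
\[
\mathcal N(\varepsilon)=\Theta\Bigl(\kappa\ln\kappa\,\ln\frac R\varepsilon+\frac\Delta{\sigma\varepsilon}\Bigr).
\]
\end{corollary}
\begin{proof}
Let $\norm x^2+\norm y^2=1$ and $c=2\inner xy$, so that $\norm{x+y}\norm{x-y}=\sqrt{1-c^2}$. Then
\[
\inner{U_1x}{x}+\inner{U_2y}{y}\ge\sigma+\tfrac12\inner{(U_1-U_2)(x+y)}{x-y}\ge\sigma-\ell\sqrt{1-c^2}\eqqcolon f(c).
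\]
Hence the upper bounds of Theorem~\ref{thm:main} apply. The lower bounds also apply, because the hard instances for this profile can be chosen to satisfy \eqref{eq:M1}; see Remark~\ref{rem:M1}. By \eqref{eq:phi}, \eqref{eq:agm} and homogeneity of the mean,
\[
\phi_f(\theta)=\sigma-\ell\tanh\theta\;\Av\bigl[(1-c_t^2)^{-1/2}\bigr]=\sigma-\frac\ell{\AGM(1,\coth\theta)}.
\]
Thus $\AGM(1,\coth\theta_f)=\kappa$ and $\AGM(1,\coth\theta_f')=2\kappa$. By \eqref{eq:agm}, $1/\theta_f\sim\frac2\pi\kappa\ln\kappa$ and $1/\theta_f'\sim\frac4\pi\kappa\ln\kappa$. By continuity in $\kappa$, both are $\Theta(\kappa\ln\kappa)$ for $\kappa\ge2$.
\end{proof}

\begin{corollary}\label{cor:M2}
The following hold.
\begin{enumerate}
\item For the class \eqref{eq:M2} with $\kappa\ge2$ and $\xi\ge4\ell$,
\[
\mathcal N(\varepsilon)=\Theta\Bigl(\frac{\sqrt{\ell\xi}}\sigma\ln\frac R\varepsilon+\frac\Delta{\sigma\varepsilon}\Bigr).
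\]
\item For the class \eqref{eq:M3} and every $N$, every $N$-query method has worst-case error at least $R$, even on affine pairs with a common zero.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $y$ can be replaced by $-y$, condition \eqref{eq:M2} is equivalent to having the profile
\begin{equation}\label{eq:f2}
f(c)=\sigma-\min\{\ell,\xi(1-|c|)\}.
\end{equation}
Let $\xi\ge4\ell$ and $s=\sinh\theta$, and let $c$ be the argument of $f$ in \eqref{eq:phi2}. Using $2u/\pi\le\sin u\le u$, we get
\[
\frac{s^2}{2(u^2+s^2)}\le\frac{1-c^2}2\le1-c\le\frac{s^2}{2\sin^2u}\le\frac{\pi^2s^2}{8u^2}.
\]
The left-hand side is at least $\ell/\xi$ when $u\le\frac s2\sqrt{\xi/\ell}$. Moreover, $\int_0^\infty\min\{\ell,b/u^2\}\,du=2\sqrt{\ell b}$. Therefore
\[
\min\{\ell,\ s\sqrt{\ell\xi}/\pi\}\le\sigma-\phi_f(\theta)\le s\sqrt{2\ell\xi}.
\]
As $\ell>\sigma$, it follows that
\[
\frac\sigma{\sqrt{8\ell\xi}}\le\sinh\theta_f'\le\sinh\theta_f\le\frac{\pi\sigma}{\sqrt{\ell\xi}}.
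\]
Part (i) now follows from Theorem~\ref{thm:main}(iv). For (ii), note that \eqref{eq:M2} implies \eqref{eq:M3} for every $\xi$, and let $\xi\to\infty$ in Theorem~\ref{thm:main}(ii).
\end{proof}

The framework of \cite{ADT26} must respect the smaller of the two stepsize bounds $1/\ell$ and $1/\xi$. Part (i) shows that the best method progresses as if its stepsize were their geometric mean.

\subsection{Affine constraints and multioperator inclusions}

Without the forward term, the abstract problem of \cite{ADT26} reads
\begin{equation}\label{eq:abstract}
0\in\mathbf A\mathbf x+N_{\mathbf\Omega_{\mathbf b}}(\mathbf x),
\end{equation}
where $\mathbf\Omega_{\mathbf b}$ is a translate of a closed subspace $\mathbf\Omega$. The choice $\mathbf A=\diag(A_1,\dots,A_n)$, with the consensus subspace, gives $0\in\sum_iA_ix$.

\begin{corollary}\label{cor:abstract}
Let $\kappa=\ell/\sigma\ge3$ and $0<\varepsilon\le R/2$.
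\begin{enumerate}
\item Let $\mathbf A$ be maximally $\mathbf U$-monotone, where $\norm{\mathbf U}\le\ell$ and $\mathbf U$ is $\sigma$-strongly monotone on $\mathbf\Omega$. Suppose that $-\mathbf a^*\in\mathbf A\mathbf x^*$ for some $\mathbf x^*\in\mathbf\Omega_{\mathbf b}$ and $\mathbf a^*\in\mathbf\Omega^\perp$ with $\norm{\mathbf x^*}\le R$ and $\norm{\mathbf a^*}\le\Delta$. Given $\sigma,\ell,R,\Delta$, one can locate $\mathbf x^*$ within distance $\varepsilon$ with
\[
O\Bigl(\kappa\ln\kappa\,\ln\frac R\varepsilon+\frac\Delta{\sigma\varepsilon}\Bigr)
\]
projections onto $\mathbf\Omega_{\mathbf b}$ and resolvents $J_{\gamma\mathbf A}$ with $\gamma<1/\ell$.
\item Let $n$ be even and $\dim\cH=\infty$. Consider a deterministic method that queries $A_1,\dots,A_n$ in this order in each iteration, with $D-\ell\Id$ strongly monotone in every query. Suppose that it attains accuracy $\varepsilon$ whenever $\norm{U_i}\le\ell$, $\sum_iU_i\succeq n\sigma\Id$, and the $A_i$ have a common zero of norm at most $R$. Then it needs $\Omega(\kappa\ln\kappa\,\ln(R/\varepsilon))$ iterations in the worst case.
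\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $A_1=\mathbf A$ and $A_2=N_{\mathbf\Omega_{\mathbf b}}$, with moduli $\mathbf U$ and $0$. Let $y\in\mathbf\Omega$, $\norm x^2+\norm y^2=1$ and $c=2\inner xy$. Since $2\norm y^2=1-\inner{x-y}{x+y}$,
\[
\inner{\mathbf Ux}{x}=\inner{\mathbf Uy}{y}+\inner{\mathbf U(x-y)}{x+y}\ge\frac\sigma2-\Bigl(\ell+\frac\sigma2\Bigr)\sqrt{1-c^2}.
\]
This is the profile of Corollary~\ref{cor:M1} with ratio $2\kappa+1$, and its value at $0$ is $-\ell$. By Remark~\ref{rem:subspace}, the upper bounds need the inequality only for $y\in\mathbf\Omega$.

(ii) Take a hard pair from Remark~\ref{rem:M1} with $\ell-\sigma$ in place of $\ell$, and list $n/2$ copies of its first operator followed by $n/2$ copies of its second. This instance meets the stated conditions. Each iteration consists of two runs of queries to a single operator. The last assertion of Lemma~\ref{lem:resist} counts each run once, and the rate was computed in Corollary~\ref{cor:M1}.
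\end{proof}

\subsection{Comparisons with existing works}

\subsubsection{The framework of \cite{ADT26}}

For \eqref{eq:P} and scalar coefficients, the assumptions of \cite{ADT26} reduce the explicit scheme, up to rescaling, to the relaxed Douglas--Rachford method
\begin{equation}\label{eq:DR}
x_1^k=J_{\gamma A_1}z^k,\qquad x_2^k=J_{\gamma A_2}(2x_1^k-z^k),\qquad z^{k+1}=z^k-\lambda_k(x_1^k-x_2^k).
\end{equation}
Indeed, a lower triangular matrix whose symmetric part is positive semidefinite with kernel $\R(1,1)$ is a positive multiple of $\bigl[\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\bigr]$. Convergence is proved there for $\gamma\in\Lambda\cap\Gamma$ and $\lambda_k\in[0,2\beta_\gamma]$, subject to a divergence condition, where $\Gamma$ and $\beta_\gamma$ depend on the moduli. We take the comonotonicity moduli to be zero.

\begin{proposition}\label{prop:DR}
Let $\kappa\ge4$, $\xi\ge4\ell$ and $\dim\cH\ge2$. Suppose that $\gamma\in\Gamma$ and $\lambda_k\in[0,2\beta_\gamma]$ for all moduli in \eqref{eq:M1}. On $A_1=A_2=\sigma(\cdot-x^*)$, each iteration of \eqref{eq:DR} then multiplies $\norm{x_1^k-x^*}$ by at least $1-8/(\kappa^2-1)$. For \eqref{eq:M2} in place of \eqref{eq:M1}, we have $\gamma\le2/\xi$, and the factor is at least $1-8\sigma/\xi$.
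\end{proposition}

\subsubsection{Methods that know the moduli}

Tight or optimized rates for Douglas--Rachford type methods under known scalar moduli are given in \cite{Gis17,RTBG20,BR26,BRT26}. With operator-valued moduli, linear rates for preconditioned proximal point methods are obtained in \cite{Alc26}, under a positive lower bound on the modulus or under metric subregularity. These results concern particular families of methods. The next proposition uses the familiar device of shifting a linear term between the operators. It shows that our lower bounds depend on the moduli being unknown.

\begin{proposition}\label{prop:known}
Suppose that \eqref{eq:M3} holds with $\kappa\ge2$, that $A_1$ and $A_2$ have a common zero, and that $U_1,U_2$ are known. Then $\lceil51\kappa\rceil$ queries suffice to halve the distance from any given point to $x^*$, in the norm induced by $U_1+U_2$.
\end{proposition}

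Both propositions are proved in Appendix~\ref{app}.

\subsubsection{Lower bounds and frequency-domain design}

Hiding an instance by adaptive rotations is the resisting oracle technique of Nemirovsky \cite{Nem92}. Chains along which two operators must take turns appear in \cite{AS15,WS16}. A term of the form $\Delta/(\sigma\varepsilon)$ is familiar from strongly convex problems, both as a lower bound \cite{WS16,OX21} and as an accelerated rate \cite{CP11}, and we claim no novelty for its order.

Exponentially weighted quadratic inequalities were used to analyze algorithms in \cite{LRP16}. Synthesis of algorithms by robust control and analytic interpolation is developed in \cite{LS19,WCJG24,MSJI26}. Our upper bound follows this approach.

The difference here is that the hypothesis couples the two operators through unknown linear operators, so the problem class is not a product of two classes. We are not aware of an earlier exact rate, or of a bound of order $\kappa\ln\kappa$, in this setting.

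\section{Proof of the main theorem}\label{sec:proof}

\subsection{Estimates for the coefficients}

In this subsection and the next, $\phi\coloneqq\phi_f(\theta)>0$.

\begin{lemma}\label{lem:kernel}
We have $g_0>\max\{0,-f(0)\}$. Moreover, the numbers $r_k\coloneqq\sum_{j=1}^kg_{k-j}w_j$ satisfy
\[
\sum_{k=1}^\infty r_k^2\le4\sigma^2\coth\theta.
\]
\end{lemma}
\begin{proof}
Since $f'$ is odd, $\Av[f'(c_t)]=0$. Hence $\Av[\tau(c_t)]=\Av[f(c_t)-c_tf'(c_t)]\le f(0)$. Also, $\Av[1/(1+c_t)]=\coth\theta$ by \eqref{eq:poisson}. Thus $g_0\ge\phi\coth\theta-f(0)$. The first claim follows because $\phi>0$ and $\phi\ge f(0)$.

Next, $\Av[\tau(c_t)P]=\phi+\tanh\theta\,\Av[f'(c_t)]=\phi$. In the decomposition
\[
hP=\phi P_0+(\sigma-\tau(c_t))P-\sigma P,
\]
the functions $\phi P_0$, $(\sigma-\tau(c_t))P$ and $\sigma P$ are nonnegative, with means $\phi$, $\sigma-\phi$ and $\sigma$. Therefore
\begin{equation}\label{eq:means}
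\Av[hP]=0,\qquad\Av[|h|P]\le2\sigma.
\end{equation}

We now bound the three functions pointwise. Put $\bar c=1/\cosh\theta$. Then $|c_t|\le\bar c$, $\phi\le f(\bar c)$ and $1/(1-\bar c)\le2\coth^2\theta$. In particular, $\phi P_0\le\phi\coth\theta$ and $\sigma P\le2\sigma\coth\theta$. The tangent at $c$ lies below $f(-1)=\sigma$, so $-f'(c)\le(\sigma-f(c))/(1+c)$. For $c=c_t$, this gives
\begin{align*}
(\sigma-\tau(c))P&=\tanh\theta\Bigl(\frac{\sigma-f(c)}{1-c}-f'(c)\Bigr)\le2\tanh\theta\,\frac{\sigma-f(|c|)}{1-|c|}\\
&\le2\tanh\theta\,\frac{\sigma-f(\bar c)}{1-\bar c}\le4(\sigma-\phi)\coth\theta,
\end{align*}
where the second inequality is the monotonicity of the slopes of chords. Thus $|h|P\le4\sigma\coth\theta$, and \eqref{eq:means} yields
\begin{equation}\label{eq:L2}
\Av[h^2P^2]\le8\sigma^2\coth\theta.
\end{equation}

The function $G(\zeta)\coloneqq\sum_{j\ge0}g_j\zeta^j$ lies in the Hardy space $H^2$ of the unit disc. It satisfies $\operatorname{Re}G(\ee^{\ii t})=h(t)$ almost everywhere, and $G(\rho)=\Av[hP]=0$. For $|\zeta|<\rho$,
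\[
\sum_{k\ge1}w_k\zeta^k=W(\zeta)\coloneqq\frac{\zeta\sinh\theta}{(\zeta-\rho)(\zeta-\rho^{-1})},
\]
and the rational function $W$ satisfies $W(\ee^{\ii t})=-P(t)/2$. The zero of $G$ cancels the only pole of $W$ in the closed disc. Hence $GW=\sum_{k\ge1}r_k\zeta^k$ belongs to $H^2$. Its coefficients are real and its constant term vanishes, so
\[
\sum_{k\ge1}r_k^2=2\,\Av\bigl[(\operatorname{Re}GW)^2\bigr]=\tfrac12\Av[h^2P^2].
\]
The claim follows from \eqref{eq:L2}.
\end{proof}

\subsection{Fundamental inequality and the upper bound}

For $e_1,\dots,e_N\in\cH$, let $\hat e(t)\coloneqq\sum_{k=1}^N\ee^{\ii kt}e_k$, which takes values in the complexification of $\cH$.

\begin{lemma}\label{lem:fund}
If $(U_1,U_2)$ has profile $f$, then
\[
\sum_{k=1}^N\inner{U_{\iota(k)}e_k}{e_k}+\sum_{1\le j\le k\le N}g_{k-j}\inner{e_j}{e_k}\ge\phi B^2,\qquad B^2\coloneqq\Av\Bigl[\frac{\norm{\hat e}^2}{1+c_t}\Bigr].
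\]
\end{lemma}
\begin{proof}
Write $\hat e=X+Y$, where $X$ collects the odd indices and $Y$ the even ones. By Parseval's identity, the first sum is $\Av[\inner{U_1X}{X}+\inner{U_2Y}{Y}]$. Apply \eqref{eq:linear} with $c=c_t$ to the real parts and to the imaginary parts of $X(t),Y(t)$. Since $Y(t)-X(t)=\hat e(t+\pi)$ and $-c_t=c_{t+\pi}$, the first sum is at least
\[
\tfrac12\Av\bigl[\tau(c_t)\norm{\hat e(t)}^2\bigr]+\tfrac12\Av\bigl[\tau(c_{t+\pi})\norm{\hat e(t+\pi)}^2\bigr]=\Av\bigl[\tau(c_t)\norm{\hat e}^2\bigr].
\]
The second sum equals $\Av[h\norm{\hat e}^2]$, because $\norm{\hat e(t)}^2=\sum_{j,k}\inner{e_j}{e_k}\cos(k-j)t$. Adding the two and using \eqref{eq:kernel} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $e_k\coloneqq w_k(x^k-x^*)$ and $\norm e^2\coloneqq\sum_{k=1}^N\norm{e_k}^2$. Since $1+c_t\le2$, we have $\norm e\le\sqrt2B$. Step $k$ of the algorithm produces $a^k\in A_{\iota(k)}x^k$ with
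\[
w_ka^k=-\sum_{j=1}^kg_{k-j}w_j(x^j-x^0)=-\sum_{j=1}^kg_{k-j}e_j+r_k(x^0-x^*).
\]
As $(-1)^ka^*\in A_{\iota(k)}x^*$, we have $\inner{w_k(a^k-(-1)^ka^*)}{e_k}\ge\inner{U_{\iota(k)}e_k}{e_k}$. Summing and applying Lemmas~\ref{lem:kernel} and~\ref{lem:fund}, we obtain
\begin{equation}\label{eq:energy}
\phi B^2\le2\sigma\sqrt{\coth\theta}\,\norm{x^0-x^*}\norm e+\Delta\Bigl\|\sum_{k=1}^N(-1)^kw_ke_k\Bigr\|.
\end{equation}

To estimate the last norm, reflect the weights: let $\bar w_k\coloneqq w_{\min\{k,2N-k\}}$ for $0\le k\le2N$, and let $v(t)\coloneqq\sum_k(-1)^k\bar w_k\ee^{-\ii kt}$. The sum in question is $\Av[v\hat e]$, so its norm is at most $\Av[(1+c_t)|v|^2]^{1/2}B$. Moreover,
\[
\Av[(1+c_t)|v|^2]=\sum_{k=1}^{2N-1}\bar w_k\Bigl(\bar w_k-\frac{\bar w_{k-1}+\bar w_{k+1}}{2\cosh\theta}\Bigr).
\]
The recurrence $w_{k-1}+w_{k+1}=2w_k\cosh\theta$ removes every term except $k=N$. That term equals $\sinh N\theta\cosh N\theta\tanh\theta\le\frac14\ee^{2N\theta}\tanh\theta$. Using $\norm e\le\sqrt2B$ in \eqref{eq:energy}, we conclude that
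\[
\phi\norm e\le\sqrt2\,\phi B\le4\sigma\sqrt{\coth\theta}\,\norm{x^0-x^*}+\frac\Delta{\sqrt2}\,\ee^{N\theta}\sqrt{\tanh\theta}.
\]

Finally, $\theta\coth\theta\ge1$, and $\sinh s-s\ge\ee^s/4$ for $s\ge4$. Hence
\[
\sum_{k=1}^Nw_k^2=\frac{\coth\theta\sinh2N\theta+\cosh2N\theta-2N-1}4\ge\frac{\coth\theta}4(\sinh2N\theta-2N\theta)\ge\frac{\ee^{2N\theta}\coth\theta}{16}.
\]
By the Cauchy--Schwarz inequality, $\norm{\hat x-x^*}\le\norm e\,(\sum_kw_k^2)^{-1/2}$. The result follows, since $2\sqrt2\tanh\theta\le3\theta$.
\end{proof}

\begin{remark}\label{rem:subspace}
If $A_2=N_{\mathbf\Omega_{\mathbf b}}$, the even steps are projections, and $e_k\in\mathbf\Omega$ for even $k$. The proof then uses \eqref{eq:linear}, and hence \eqref{eq:profile}, only for $y\in\mathbf\Omega$. The odd steps remain well defined, because the case $y=0$ gives $U_1\succeq f(0)\Id$.
\end{remark}

\subsection{From moduli to hard instances}

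Let $b_0,\dots,b_N$ be the canonical basis of $\R^{N+1}$, and let $E_m\coloneqq\Span\{b_j:j<m\}$. Given nonzero numbers $\alpha_0,\dots,\alpha_N$, put
\[
d_m\coloneqq\sum_{j=m}^N\alpha_jb_j,
\]
with $d_m=0$ for $m>N$. The vector $d_0$ will be the solution. We show that a hard instance exists as soon as symmetric matrices $U_1,U_2$ and a vector $a$ satisfy the scalar equations
\begin{equation}\label{eq:tails}
\inner{U_{\iota(m)}d_m}{d_m}=(-1)^m\inner a{d_m},\qquad0\le m\le N.
\end{equation}

\begin{lemma}\label{lem:chain}
If \eqref{eq:tails} holds, there are matrices $S_i$ with symmetric parts $U_i$ such that the maps
\[
F_i(x)\coloneqq S_i(x-d_0)+(-1)^ia
\]
satisfy $F_{\iota(m)}(E_m)\subseteq E_m$ for $0\le m\le N$.
\end{lemma}
\begin{proof}
Fix $i$, and call $m\in\{0,\dots,N\}$ a \emph{cut} if $\iota(m)=i$. Divide the indices into consecutive blocks, starting a new block at each cut. Let $T$ be the block upper triangular matrix formed by the diagonal blocks of $U_i$ and twice its blocks above the diagonal. Then $T$ has symmetric part $U_i$, and $TE_m\subseteq E_m$ for each cut $m$.

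Put $q\coloneqq Td_0-(-1)^ia$. For a cut $m$, we have $d_0-d_m\in E_m$ and $d_m\perp E_m$. Hence, by \eqref{eq:tails},
\[
\inner q{d_m}=\inner{Td_m}{d_m}-(-1)^m\inner a{d_m}=0.
\]
Let $p_m=d_m-d_{m+2}\ne0$ and $q_m$ be the components of $d_0$ and $q$ in the block starting at $m$. Taking differences gives $\inner{q_m}{p_m}=0$. The matrix
\[
K_m\coloneqq\frac{p_mq_m^\top-q_mp_m^\top}{\norm{p_m}^2}
\]
is skew-symmetric, is supported on this block, and satisfies $K_md_0=-q_m$.

Let $S_i\coloneqq T+\sum_mK_m$, where the sum runs over the cuts. It is block upper triangular with symmetric part $U_i$. The vector $S_id_0-(-1)^ia$ vanishes on every block that starts at a cut, so it lies in $E_m$ for every cut $m$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:resist}
Suppose that \eqref{eq:tails} holds, that $(U_1,U_2)$ has profile $f$, and that $\dim\cH\ge2N+2$. Then every $N$-query method has error at least $|\alpha_N|$ on some affine pair in $\cC(f,\norm{d_0},\norm a)$. The moduli of this pair are $QU_iQ^*+\sigma(\Id-QQ^*)$ for a linear isometry $Q:\R^{N+1}\to\cH$. If $\dim\cH=\infty$, the conclusion remains valid when each finite run of consecutive queries to the same operator is counted as one query.
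\end{lemma}
\begin{proof}
Given orthonormal $v_0,\dots,v_{m-1}\in\cH$, define $Q_m:\R^{N+1}\to\cH$ by $Q_mb_j=v_j$ for $j<m$ and $Q_mb_j=0$ otherwise. With $F_i$ from Lemma~\ref{lem:chain}, let
\[
A_i^mx\coloneqq Q_mF_i(Q_m^*x)+\sigma(x-Q_mQ_m^*x).
\]
These operators are continuous and affine. By Lemma~\ref{lem:linear}, the symmetric parts of their linear parts have profile $f$. Every query to them therefore has a unique answer.

Start with $m=0$, and respond to a query $(i,D,z)$ as follows. If $\iota(m)\ne i$, choose a unit vector $v_m$ orthogonal to the previous $v_j$ and to all previous answers, and increase $m$ by one. Now $\iota(m)=i$. Return the solution of $z=Dx+A_i^mx$.

When the method returns $\hat x$, we have $m\le N$. Choose $v_m,\dots,v_N$ orthonormal and orthogonal to the previous $v_j$, to all answers, and to $\hat x$. Each choice is subject to at most $2N+1$ linear conditions, so it is possible. Set $Q\coloneqq Q_{N+1}$ and $A_i\coloneqq A_i^{N+1}$.

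Suppose that an answer $x$ was computed from $A_i^m$. Then $x\perp v_j$ for all $j\ge m$, so $Q^*x=Q_m^*x\in E_m$. By Lemma~\ref{lem:chain}, $F_i(Q^*x)\in E_m$, and hence $A_ix=A_i^mx$. Thus $x$ is also the answer for $A_i$, whatever preconditioner was used. The method consequently returns $\hat x$ on $(A_1,A_2)$. This pair has $x^*=Qd_0$ and $a^*=Qa$, and
\[
\norm{\hat x-x^*}\ge|\inner{\hat x-x^*}{v_N}|=|\alpha_N|.
\]
For the last assertion, observe that $m$ increases at most once in each run, and that finitely many orthogonality conditions can always be met in infinite dimension.
\end{proof}

\subsection{Construction of the moduli}

We first show that a profile can be approached at any prescribed angle by a pair in the plane.

\begin{lemma}\label{lem:planar}
For every $\eta>0$, there is $L\ge0$ with the following property. If $v_1,v_2\in\R^2$ are unit vectors and $c=\inner{v_1}{v_2}$, then the pair
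\[
H_i\coloneqq(f(c)+\eta)\Id+L(\Id-v_iv_i^\top),\qquad i=1,2,
\]
has profile $f$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that $f$ varies by at most $\eta$ on intervals of length $2\delta$, and let $L\coloneqq(\sigma-f(0))/\delta^2$. Let $\norm x^2+\norm y^2=1$. Decompose $x=x'+x''$ and $y=y'+y''$ orthogonally, with $x'\in\R v_1$ and $y'\in\R v_2$. Put $s\coloneqq(\norm{x''}^2+\norm{y''}^2)^{1/2}$. Then
\[
\inner{H_1x}{x}+\inner{H_2y}{y}=f(c)+\eta+Ls^2.
\]
If $s>\delta$, this is at least $\sigma\ge f(2\inner xy)$. If $s\le\delta$, then
\[
2|\inner xy|\le2|\inner{x'}{y'}|+2\norm{x''}\norm y+2\norm{x'}\norm{y''}\le|c|+2\delta,
\]
so $f(2\inner xy)\le f(c)+\eta$.
\end{proof}

Next we place one such pair at each frequency $t$, with $c=c_t$. This is the same point at which Lemma~\ref{lem:fund} uses a tangent to $f$, which is why the two bounds meet.

\begin{lemma}\label{lem:moduli}
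Suppose that $\phi_f(\theta)<0$. Let $\alpha_j=R\rho^j\sqrt{1-\rho^2}$ for $j<N$, and let $\alpha_N=R\rho^N$. Then some pair with profile $f$ satisfies \eqref{eq:tails} with $a=0$.
\end{lemma}
\begin{proof}
Let $\mu$ be the probability measure $P_0(t)\,dt/2\pi$ on $[-\pi,\pi]$. Regard $\mathcal K\coloneqq L^2(\mu;\mathbb C^2)$ as a real Hilbert space. Put
\[
v_1(t)\coloneqq(1,0),\qquad v_2(t)\coloneqq\bigl(c_t,\sqrt{1-c_t^2}\bigr),
\]
and let $H_i(t)$ be given by Lemma~\ref{lem:planar} with $\eta=-\phi_f(\theta)$. Multiplication by $H_i(t)$ is a bounded self-adjoint operator $H_i$ on $\mathcal K$. Applying \eqref{eq:linear} to real and imaginary parts and integrating shows that $(H_1,H_2)$ has profile $f$.

Define $u_m(t)\coloneqq\ee^{\ii mt}v_{\iota(m)}(t)$. The inner product $\inner{u_m}{u_j}$ equals $\Av[P_0\cos(m-j)t]$ if $m-j$ is even, and $\Av[c_tP_0\cos(m-j)t]$ if $m-j$ is odd. By \eqref{eq:poisson}, it is $\rho^{|m-j|}$ in both cases. Moreover, by \eqref{eq:phi},
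\begin{equation}\label{eq:isotropic}
\inner{H_{\iota(m)}u_m}{u_m}=\int(f(c_t)+\eta)\,d\mu=0.
\end{equation}

The vectors $R\rho^mu_m$, $0\le m\le N$, have Gram matrix $(R^2\rho^{2\max\{m,j\}})_{m,j}$. So does the basis $d_0,\dots,d_N$ of $\R^{N+1}$. Hence $Zd_m\coloneqq R\rho^mu_m$ defines a linear isometry. The pair $U_i\coloneqq Z^*H_iZ$ has profile $f$ by Lemma~\ref{lem:linear}, and it satisfies \eqref{eq:tails} by \eqref{eq:isotropic}.
\end{proof}

\subsection{The lower bound, the exact rate and the complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\theta>\theta_f$, Lemmas~\ref{lem:moduli} and~\ref{lem:resist} give an affine pair in $\cC(f,R,0)$ on which the error is at least $R\ee^{-N\theta}$. Letting $\theta\downarrow\theta_f$ proves the first bound.

For the second, assume that $\Delta>0$ and put $r\coloneqq\min\{R/\sqrt2,\Delta/(5\sigma N)\}$. Take $U_1=U_2=\sigma\Id$, $\alpha_j=r/\sqrt N$ for $j<N$, and $\alpha_N=r$. Then $\norm{d_0}^2=2r^2\le R^2$. Let $a$ have coordinates
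\[
a_j\coloneqq(-1)^j\sigma\bigl(\norm{d_j}^2+\norm{d_{j+1}}^2\bigr)/\alpha_j.
\]
The sum $\inner a{d_m}=\sum_{j\ge m}a_j\alpha_j$ telescopes to $(-1)^m\sigma\norm{d_m}^2$, so \eqref{eq:tails} holds. Since $|a_j|\le4\sigma r\sqrt N$ for $j<N$ and $|a_N|=\sigma r$, we have $\norm a^2\le(16N^2+1)\sigma^2r^2\le\Delta^2$. Lemma~\ref{lem:resist} gives an error of at least $r$.
\end{proof}

\begin{remark}\label{rem:M1}
For $f(c)=\sigma-\ell\sqrt{1-c^2}$, the planar pairs can be chosen explicitly. In the proof of Lemma~\ref{lem:moduli}, take $\theta=\theta_f$, $\eta=0$, $s_t\coloneqq\sqrt{1-c_t^2}$ and
\[
H_i(t)\coloneqq\sigma\Id-(-1)^i\ell\begin{bmatrix}-s_t&c_t\\c_t&s_t\end{bmatrix}.
\]
The displayed matrix is a reflection, and $\inner{H_i(t)v_i(t)}{v_i(t)}=\sigma-\ell s_t=f(c_t)$ for $i=1,2$. Thus \eqref{eq:isotropic} holds, while $H_1+H_2=2\sigma\Id$ and $\norm{H_1-H_2}\le2\ell$. The last two properties pass to compressions and to the moduli in Lemma~\ref{lem:resist}. The instance for the second bound has moduli $\sigma\Id$. Hence both lower bounds hold within \eqref{eq:M1}.
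\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
Part (ii) gives $\mathcal E_N(f,R,0)\ge R\ee^{-N\theta_f}$. Part (i) with $x^0=0$ gives $\limsup_N\mathcal E_N(f,R,0)^{1/N}\le\ee^{-\theta}$ for every $\theta<\theta_f$. This proves (iii).

In (iv), at least one query is needed, as the pairs $A_1=A_2=\sigma(\cdot-x^*)$ show. The lower bound then follows from (ii), because $\varepsilon<R/\sqrt2$.

For the upper bound, we restart Algorithm~\ref{algo}. Let $J\coloneqq\lceil\log_2(R/\varepsilon)\rceil$ and $R_j\coloneqq2^{-j}R$. Start from $0$, and for $j=0,\dots,J-1$ run the algorithm from the previous output with
\[
\theta_j\coloneqq\min\Bigl\{\theta_f',\frac{\sigma R_j}{24\Delta}\Bigr\},\qquad N_j\coloneqq\lceil5/\theta_j\rceil,
\]
where $\theta_j=\theta_f'$ if $\Delta=0$. Since $\phi_f(\theta_j)\ge\sigma/2$, part (i) shows that an initial error of at most $R_j$ is reduced to at most $32\ee^{-5}R_j+R_j/4\le R_{j+1}$. The final error is at most $\varepsilon$, and
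\[
\sum_{j<J}N_j\le J\Bigl(1+\frac5{\theta_f'}\Bigr)+\frac{120\Delta}{\sigma R}\,2^J\le J\Bigl(1+\frac5{\theta_f'}\Bigr)+\frac{240\Delta}{\sigma\varepsilon}.\qedhere
\]
\end{proof}

\section{Concluding remarks}

For two operators with a common zero whose moduli are known only through a profile, the equation $\phi_f(\theta)=0$ determines the best dimension-independent linear rate of deterministic resolvent methods. For moduli with bounded imbalance, the cost of order at least $\kappa^2$ incurred by the explicit scalar schemes of \cite{ADT26} can be reduced to order $\kappa\ln\kappa$, and no further without more information on the moduli.

Several questions remain. Algorithm~\ref{algo} stores all iterates of a run, and we have not determined how much memory the optimal rate requires. The hard instances rely on skew-symmetric parts, so subdifferentials may admit faster methods. The lower bounds do not cover randomized methods. Finally, we have not treated forward terms or nonzero comonotonicity moduli, and for more than two operators we have no exact constant.

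\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:DR}}

For $\gamma\in\Gamma$, the proof of \cite[Proposition~5.3]{ADT26} gives $\mathbf L_s+\gamma\mathbf U\succeq\beta_\gamma\mathbf M\mathbf M^*$ with $\beta_\gamma>0$. For \eqref{eq:DR}, this reads
\[
(1-\beta_\gamma)\norm{x-y}^2+\gamma\bigl(\inner{U_1x}{x}+\inner{U_2y}{y}\bigr)\ge0\qquad\forall x,y\in\cH.
\]
In \eqref{eq:M1}, take $U_1=(\sigma+\ell)\Id$, $U_2=(\sigma-\ell)\Id$, $x=(\ell-\sigma)v$ and $y=(\ell+\sigma)v$, with $\norm v=1$. The inequality becomes $4\sigma^2(1-\beta_\gamma)\ge2\gamma\sigma(\ell^2-\sigma^2)$. Hence $\beta_\gamma<1$ and $\gamma\sigma\le2/(\kappa^2-1)$.

In \eqref{eq:M2}, apply Lemma~\ref{lem:planar} to the profile \eqref{eq:f2} with $c=1-\ell/\xi$ and $\eta<\ell-\sigma$, and extend the pair to $\cH$ by $\sigma\Id$. With $x=v_1$ and $y=v_2$, we get $(1-\beta_\gamma)\ell/\xi\ge\gamma(\ell-\sigma-\eta)$. Hence $\beta_\gamma<1$, and letting $\eta\downarrow0$ gives $\gamma\le2/\xi$.

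In both cases, $\lambda_k\le2$. On $A_1=A_2=\sigma(\cdot-x^*)$, a direct computation gives
\[
x_1^k-x^*=\frac{z^k-x^*}{1+\gamma\sigma},\qquad z^{k+1}-x^*=\Bigl(1-\frac{2\lambda_k\gamma\sigma}{(1+\gamma\sigma)^2}\Bigr)(z^k-x^*).
\]
The last factor is at least $1-4\gamma\sigma$, which proves the claims.\qed

\subsection{Proof of Proposition~\ref{prop:known}}

Let $\bar U\coloneqq(U_1+U_2)/2$ and $K\coloneqq(U_1-U_2)/2$. By \eqref{eq:M3},
\[
\pm K\preceq\bar U+(\ell-\sigma)\Id\preceq\kappa\bar U.
\]
Given $x^0$, equip $\cH$ with the inner product $\inner{\bar U\cdot}{\cdot}$ and define
\[
\tilde A_ix\coloneqq\bar U^{-1}\bigl(A_ix+(-1)^iK(x-x^0)\bigr).
\]
In this inner product, both operators are maximally $\Id$-monotone, so their moduli have the profile $f\equiv1$. Their sum vanishes at $x^*$, with dual solution $\bar U^{-1}K(x^*-x^0)$. Its norm is at most $\kappa\norm{x^0-x^*}_{\bar U}$.

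Apply Theorem~\ref{thm:main}(i) with $\phi_f\equiv1$, $\theta=1/(12\kappa)$ and $N=\lceil51\kappa\rceil$. The error is multiplied by at most $16\ee^{-51/12}+1/4<1/2$. Here $g_0=\coth\theta-1\ge12\kappa-1$. Each step is therefore an allowed query to $A_i$, with preconditioner
\[
D=g_0\bar U+(-1)^iK\succeq(11\kappa-1)\bar U\succeq10\ell\Id.
\]
This completes the proof.\qed

\end{document}
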